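# On the Critical Disturbance Size in Constrained Control: Determinant Bounds and a Converse for Input Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a disturbance set can be scaled before no feedback law keeps a reachable linear system within compact convex constraints. Trodden, Maestre and Ishii bounded the critical scaling from above using one eigenvalue at a time. We derive a closed-form bound, for every horizon, that uses the determinant on any invariant subspace of the dual dynamics. It contains their main theorem and can be smaller by a factor exponential in the system order. We then prove a converse for disturbances that enter through the input. Suppose that there is one input, bounded by 1 in magnitude, and that the system has eigenvalues on or outside the unit circle, whose moduli have product $M$. As the state constraint set grows, the critical disturbance amplitude tends to a value between $1/(eM-1)$ and $1/M$, whatever the order. For one input and an arbitrary compact convex state set, a volume growth rate decides feasibility up to the factor $e$, which is optimal. For ellipsoidal constraints and ellipsoidal attacks on $p$ input directions, no larger than the input set, a Riccati equation gives the critical scaling within a factor $12.3\sqrt p$.

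## I. Introduction

A constrained system can be operated safely under persistent disturbances exactly when its state constraint set contains a robust control invariant set [1]. Such sets disappear when the disturbance becomes too large. The size at which this happens tells a designer how much actuation is needed, and tells an attacker how strong an injected signal must be.

For stable autonomous systems, Schulze Darup, Schaich and Cannon [2] bound the critical size from both sides by optimization. For controlled systems, Trodden, Maestre and Ishii obtain algebraic upper bounds, first for input attacks [3] and then for general additive disturbances [4]. Their main result [4, Theorem 1] follows the sets along one left eigenvector. They leave open how conservative the bounds are, and they pose the converse problem of finding a disturbance size for which a robust policy must exist.

The product $M$ of the unstable eigenvalue moduli is familiar in networked control. It appears in data-rate bounds, which are proved by Brunn–Minkowski arguments [5], and in the signal-to-noise ratio $M^2-1$ needed for mean-square stabilization [6]. Entropy arguments also give lower bounds on peak errors under causal feedback [7]. These results suggest an upper bound of order $1/M$ on the critical size, but they do not provide a controller that respects hard constraints.

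The closest converse known to us concerns linear time-invariant controllers, for which the question is an $\ell_1$-optimal control problem [8]. With one input and $n$ strictly unstable eigenvalues, this is the interpolation problem behind Schäffer's inequality. That inequality guarantees the amplitude $1/(\sqrt{en}\,M)$, and the factor $\sqrt n$ cannot be removed within this class of controllers; see Szehr and Zarouf [9] and the work of Schäffer, Gluskin–Meyer–Pajor and Queffélec reviewed there.

This paper differs from [3], [4] in following volumes instead of support functions. It makes two contributions.

First, in the full setting of [4], Theorem 1 replaces an eigenvector by an arbitrary invariant subspace. The one-dimensional case already implies [4, Theorem 1], and higher dimensions can improve it exponentially.

Second, for disturbances acting through the input, we prove converses whose constants do not depend on the system order. Theorem 2 treats one input and an arbitrary convex state set. Theorem 3 shows that, for one symmetrically bounded input, a large state set and a system that is not asymptotically stable, our bound $1/M$ is correct within the factor $e$. Theorems 4 and 5 treat several inputs, with a loss of order the square root of the number of attacked directions. All of these rest on an identity between the volume of the admissible input sequences and the volume of the tolerable time profiles of attack amplitude.

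Section II formulates the problem and Section III develops the tools. Sections IV and V give conditions for non-existence and existence, respectively. Section VI contains examples and Section VII concludes. The longer auxiliary proofs are in the appendices.

*Notation:* Minkowski sum and difference are written $\oplus$ and $\ominus$, the support function of $Y$ is $h_Y$, and $|Y|$ is the Lebesgue measure of $Y$ in its ambient space. The Euclidean unit ball of $\mathbb R^n$ is $\mathbb B^n$. A C-set is compact, convex and contains the origin; a PC-set has the origin in its interior as well. The symbols $\succ$ and $\succeq$ refer to the semidefinite order.

## II. Problem statement

Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad (x_k,u_k,w_k)\in X\times U\times\alpha\bar W, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $\alpha>0$. The following is in force throughout.

**Assumption 1.** $(A,B)$ is reachable, $X$ and $U$ are PC-sets, and $\bar W$ is a C-set. The input $u_k$ may depend on $x_k$ but not on $w_k$.

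Allowing $\bar W$ to have empty interior covers input attacks, such as $\bar W=BU$. As in [4], the robust constraint-admissible sets are given by $C_0^\alpha=X$ and

$$C^\alpha_{k+1}=\{x\in X:(\exists u\in U)\ \ Ax+Bu+\alpha\bar W\subseteq C^\alpha_k\}. \tag{2}$$

They are compact, convex and nested, with intersection $C_\infty^\alpha$. Our aim is to locate the critical scaling factors

$$\alpha_k^*:=\inf\{\alpha>0:C_k^\alpha=\emptyset\},\qquad k\in\{1,2,\dots,\infty\}.$$

Some results also need the next assumption, which we invoke explicitly.

**Assumption 2.** $A$ has an eigenvalue of modulus at least 1.

We write $M:=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}$ for the Mahler measure of $A$.

## III. Tolerable disturbance sets and volumes

This section collects standard facts and then establishes the link between volume and invariance on which the converse depends.

### A. Preliminaries

**Definition 1.** A non-empty compact convex set $W$ is *tolerable* if there is a non-empty compact convex $C\subseteq X$ such that

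$$(\forall x\in C)(\exists u\in U)\quad Ax+Bu+W\subseteq C. \tag{3}$$

The next lemma is routine; Appendix A has a proof.

**Lemma 1.**

1. $C_\infty^\alpha\neq\emptyset$ if and only if $\alpha\bar W$ is tolerable.
2. Tolerability passes to non-empty compact convex subsets, Minkowski convex combinations and Hausdorff limits.
3. $\varepsilon\mathbb B^n$ is tolerable for some $\varepsilon>0$.

We use four published results.

- *Brunn–Minkowski inequality* [10]. For non-empty compact convex $Y,Y'\subset\mathbb R^r$, $|Y\oplus Y'|^{1/r}\ge|Y|^{1/r}+|Y'|^{1/r}$.
- *Blaschke selection theorem* [10]. A uniformly bounded sequence of non-empty compact convex sets has a subsequence converging to such a set in the Hausdorff metric.
- *Vaaler's theorem* [11]. The section of $[-1,1]^N$ by a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.
- *Gaussian correlation inequality* [12]. Under a centred Gaussian law, closed convex origin-symmetric sets satisfy $\mathbb P(Y\cap Y')\ge\mathbb P(Y)\mathbb P(Y')$.

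The number of inputs enters our bounds through the following elementary fact.

**Lemma 2.** Let $D,V\subset\mathbb R^r$ be non-empty, compact and convex, with $V$ contained in a $q$-dimensional subspace. Then $|D\oplus\theta V|\ge\theta^q|D\oplus V|$ for $\theta\in(0,1]$.

*Proof.* Consider a translate of the subspace that meets $D$ in a non-empty set $D'$. It meets the two sums in $D'\oplus\theta V$ and $D'\oplus V$. The first of these equals $(1-\theta)D'\oplus\theta(D'\oplus V)$, so it contains a translate of $\theta$ times the second. Integrate over the translates. ∎

### B. A volume identity and its consequence

Consider an auxiliary system with a scalar input and no disturbance,

$$x_{t+1}=Fx_t+gy_t,\qquad (x_t,y_t)\in Z, \tag{4}$$

where $Z\subset\mathbb R^n\times\mathbb R$ is non-empty, compact and convex. Let $\mathcal Y_k(x)\subset\mathbb R^k$ consist of the sequences $(y_0,\dots,y_{k-1})$ that satisfy (4) for $t<k$, starting from $x_0=x$. Define the *volume growth rate*

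$$\nu:=\limsup_{k\to\infty}\Big(\sup_x|\mathcal Y_k(x)|\Big)^{1/k}. \tag{5}$$

Now suppose that at time $t$ the controller can only choose an interval of prescribed length $a_t$, from which an attacker selects $y_t$. Let $\mathcal A_k(x)$ be the set of profiles $(a_0,\dots,a_{k-1})$ for which the controller can enforce the constraints from $x$. Formally, $\mathcal A_0(x)$ is the one-point space $\mathbb R^0$, of volume 1, and

$$\begin{aligned}
I(x,\mathbf a')&:=\{y:(x,y)\in Z,\ \mathbf a'\in\mathcal A_{k-1}(Fx+gy)\},\\
\mathcal A_k(x)&:=\{(a,\mathbf a'):a\ge0,\ (\exists y)\ \ y,\,y+a\in I(x,\mathbf a')\}.
\end{aligned} \tag{6}$$

**Proposition 1.** For $k\ge1$, the set $\Gamma_k:=\{(x,\mathbf a):\mathbf a\in\mathcal A_k(x)\}$ is compact and convex, and $|\mathcal A_k(x)|=|\mathcal Y_k(x)|$ for every $x$.

*Proof.* We use induction, starting from $\Gamma_0=\mathbb R^n$. By (6), $\Gamma_k$ is the projection of a compact convex set of points $(x,y,a,\mathbf a')$, so it is compact and convex.

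Each $I(x,\mathbf a')$ is empty or a compact interval. When it is non-empty, $(a,\mathbf a')\in\mathcal A_k(x)$ precisely for $0\le a\le|I(x,\mathbf a')|$. Two applications of Fubini's theorem give

$$|\mathcal A_k(x)|=\int|I(x,\mathbf a')|\,d\mathbf a'=\int_{\{y:(x,y)\in Z\}}|\mathcal A_{k-1}(Fx+gy)|\,dy .$$

The volumes $|\mathcal Y_k(x)|$ obey the same recursion with the same initial value. ∎

**Remark 1.** Geometrically, $\mathcal A_k(x)$ arises from $\mathcal Y_k(x)$ by Blaschke shaking along the coordinates in reverse time order. Shaking is a classical volume-preserving operation; see [13]. A combinatorial counterpart of the identity is the order-shattering theorem of Anstee, Rónyai and Sali [14]. What we add is its interpretation in terms of causal control and the passage to invariant sets below.

Call $a\ge0$ *sustainable* for (4) if there is a non-empty compact convex set $C$ with the following property: for every $x\in C$, some closed interval of length $a$ consists of inputs $y$ with $(x,y)\in Z$ and $Fx+gy\in C$. All smaller lengths are then sustainable too.

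**Proposition 2.** Every sustainable length is at most $\nu$. If $\nu>0$, there is a sustainable length $\sigma$ with

$$\sigma\ge\nu/e. \tag{7}$$

If, in addition, $Z$ confines $y$ to an interval of length $\ell$, the same $\sigma$ satisfies

$$\frac\sigma\ell\ge\frac12-\sqrt{\frac{\ln(\ell/\nu)}6}. \tag{8}$$

The proof is in Appendix B. A set of profiles with large volume must contain a profile with a large mean, and averaging over time turns that profile into a constant one.

## IV. When must $C_\infty^\alpha$ be empty?

This section derives the determinant bound, compares it with [4], and passes to the infinite horizon.

Call a matrix $\Pi\in\mathbb R^{r\times n}$ of rank $r\ge1$ a *modal projection* if $\Pi A=\Lambda\Pi$ for some $\Lambda\in\mathbb R^{r\times r}$. Its rows span an invariant subspace of $A^\top$, and the associated eigenvalues may be real, complex or repeated. Put

$$\delta:=|\det\Lambda|,\qquad q:=\operatorname{rank}\Pi B .$$

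Reachability gives $1\le q\le\min\{r,m\}$. Let $\mu>0$ be any number such that

$$\mu\,\Pi\bar W\ \text{ contains a translate of }-\Pi BU. \tag{9}$$

### A. A bound for every horizon

**Theorem 1.** Let $\bar W$ be a PC-set, $\Pi$ a modal projection, $\mu$ as in (9), and $\theta\in(0,1]$. Define

$$\xi:=\left(\frac{|\Pi X|}{|\Pi\bar W|}\right)^{1/r},\qquad \lambda:=(\theta^q\delta)^{1/r},\qquad s_k:=\sum_{j=0}^{k-1}\lambda^j .$$

Suppose that $r=1$ or $\alpha\ge\theta\mu$. If, for some $k\ge1$,

$$\alpha>\bar\alpha_k:=\frac{\xi+\theta\mu\,s_{k-1}}{s_k}, \tag{10}$$

then $C_{k'}^\alpha=\emptyset$ for all $k'\ge k$.

*Proof.* Assume that $C_k^\alpha\ne\emptyset$, and write $V=-\Pi BU$ and $\tilde W=\Pi\bar W$. For $0\le j<k$, the sets $D_j:=\Pi(C_j^\alpha\ominus\alpha\bar W)$ are non-empty, compact and convex. By (2),

$$D_j\oplus\alpha\tilde W\subseteq\Pi C_j^\alpha,\qquad \Lambda\Pi C^\alpha_{j+1}\subseteq D_j\oplus V. \tag{11}$$

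Let $v(Y):=(|Y|/|\tilde W|)^{1/r}$ and $v_j:=v(\Pi C_j^\alpha)$. We claim that

$$v_j\ge v(D_j\oplus\theta V)+\alpha-\theta\mu. \tag{12}$$

If $\alpha\ge\theta\mu$, then $\alpha\tilde W$ contains a translate of $\theta V\oplus(\alpha-\theta\mu)\tilde W$. The first inclusion in (11) and the Brunn–Minkowski inequality then give (12). If $r=1$, lengths add under $\oplus$ and $v(V)\le\mu$, so (12) holds for every $\alpha$.

Lemma 2 and the second inclusion in (11) give

$$v(D_j\oplus\theta V)\ge\theta^{q/r}v(D_j\oplus V)\ge\lambda v_{j+1}.$$

Hence $v_j\ge\lambda v_{j+1}+\alpha-\theta\mu$. Also $v_{k-1}\ge\alpha$, because $D_{k-1}\neq\emptyset$. Iterating from $j=k-2$ down to $j=0$ yields

$$\xi=v_0\ge\lambda^{k-1}\alpha+(\alpha-\theta\mu)s_{k-1}=\alpha s_k-\theta\mu s_{k-1},$$

which contradicts (10). Thus $C_k^\alpha$ is empty, and so are the later sets. ∎

**Remark 2.** Take $\theta=1$, $\Pi=\varphi^\top$ for a real left eigenvector $\varphi$, and the smallest $\mu$. Then $\lambda$ is the modulus of the eigenvalue, and

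$$\bar\alpha_k=\frac{h_X(\varphi)+h_X(-\varphi)+s_{k-1}\,[h_{-BU}(\varphi)+h_{-BU}(-\varphi)]}{s_k\,[h_{\bar W}(\varphi)+h_{\bar W}(-\varphi)]}.$$

For a positive eigenvalue, the bound of [4, Theorem 1] is the larger of the two fractions

$$\frac{h_X(z)+s_{k-1}h_{-BU}(z)}{s_kh_{\bar W}(z)},\qquad z=\pm\varphi .$$

Our bound is their mediant, obtained by adding numerators and denominators. It is therefore never larger, and it is strictly smaller unless the two fractions agree. The same comparison holds with [4, Theorem 4] for a negative eigenvalue. We make no such claim about the generalized-eigenvector bound [4, Theorem 3].

### B. The infinite horizon

**Corollary 1.** Let $\bar W$ be a C-set, let $\Pi$ be a modal projection with $\delta\ge1$, and let $\mu$ satisfy (9). Then

$$\alpha_\infty^*\le\mu\,\delta^{-1/q}. \tag{13}$$

*Proof.* If $\bar W$ is a PC-set, choose $\theta=\delta^{-1/q}$. Then $\lambda=1$ and $\bar\alpha_k=\theta\mu+(\xi-\theta\mu)/k$, so every $\alpha>\theta\mu$ satisfies (10) for large $k$.

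In general, suppose that $\alpha\bar W$ is tolerable. By Lemma 1, so is the PC-set $(1-s)\alpha\bar W\oplus s\varepsilon\mathbb B^n$ for $0<s<1$. This set satisfies (9) with the constant $\mu/((1-s)\alpha)$. The first case gives $(1-s)\alpha\le\mu\delta^{-1/q}$, and we let $s\to0$. ∎

Eigenvalues that must be controlled through the same inputs thus multiply. The relevant index of the system is

$$\varrho:=\max_\Pi\ \delta^{1/q}, \tag{14}$$

where the maximum is over all modal projections and involves finitely many values. Under Assumption 2, $\varrho$ is at least the spectral radius of $A$, and $M^{1/m}\le\varrho\le M$. In particular, $\varrho=M$ when there is one input.

## V. When is $C_\infty^\alpha$ non-empty?

We turn to the converse for disturbances that act through the input. We begin with a criterion for arbitrary state sets, evaluate it in closed form, and then allow several inputs.

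### A. One input and an arbitrary state set

**Theorem 2.** Let $m=1$, $B=b$ and $\bar W=b\Omega$, where $\Omega\ni0$ is a compact interval of positive length. Let $\nu_\alpha$ be the rate (5) for $F=A$, $g=b$ and $Z=X\times(U\oplus\alpha\Omega)$. Then

$$\alpha|\Omega|\le\nu_\alpha/e\quad\Longrightarrow\quad C_\infty^\alpha\ne\emptyset\quad\Longrightarrow\quad\alpha|\Omega|\le\nu_\alpha. \tag{15}$$

No constant smaller than $e$ is valid for all systems, even if all the sets are symmetric.

*Proof.* The closed subintervals of $U\oplus\alpha\Omega$ of length $\alpha|\Omega|$ are exactly the sets $u+\alpha\Omega$ with $u\in U$. Hence $\alpha\bar W$ is tolerable if and only if $\alpha|\Omega|$ is sustainable. Proposition 2 gives (15).

For optimality, let $n=N^2$ with $N\ge2$, and let the system be a shift register that stores its last $n$ total inputs. Take $X=\{x:\|x\|_1\le1\}$, $U=\Omega=[-1,1]$ and $\alpha=1/(n-1)$. The attacker can make every total input at least $\alpha$ in magnitude, so $C_\infty^\alpha=\emptyset$.

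Now split an input sequence into consecutive blocks of length $N$. A window of length $n$ meets at most $N+1$ blocks. The sequence is therefore admissible from $x_0=0$ if each block has 1-norm at most $1/(N+1)$. The volume of the 1-norm ball gives $\nu_\alpha\ge2/[(N+1)(N!)^{1/N}]$. Consequently,

$$\frac{\nu_\alpha}{\alpha|\Omega|}\ge\frac{N-1}{(N!)^{1/N}},$$

and the right-hand side tends to $e$. ∎

The rate $\nu_\alpha$ is defined by open-loop input sequences alone. It nevertheless decides the feedback problem up to a universal constant, with no symmetry or stability assumption.

### B. One input: a closed form

To estimate the rate we use linear-quadratic theory. For $Q,R\succ0$, let $P\succ0$ be the unique positive definite solution of

$$P=Q+A^\top(P^{-1}+BR^{-1}B^\top)^{-1}A. \tag{16}$$

Equivalently,

$$x^\top Px=\min_u\{x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)\}, \tag{17}$$

with a linear minimizer $u=Kx$. Suppose the undisturbed system starts at the origin and uses $u_t=Kx_t$, except that a vector $d$ is added to the input at one instant. Telescoping (17) gives

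$$\sum_t\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\le d^\top(R+B^\top PB)d. \tag{18}$$

The next lemma relates the right-hand side to the index (14). Its single-input case is a known fact about minimum-energy control; see [6]. Appendix C proves the general case.

**Lemma 3.** Under Assumption 2, for every $\gamma>\varrho$ there are $Q,R\succ0$ such that $R+B^\top PB\prec\gamma^2R$.

**Theorem 3.** Let Assumption 2 hold, with $m=1$, $B=b$, $U=[-1,1]$ and $\bar W=bU$. Let $\alpha^\circ$ be the supremum of $\alpha_\infty^*$ over all PC-sets $X$, which is also its limit as any given $X$ is dilated without bound. Then

$$\boxed{\ \frac1{eM-1}\le\alpha^\circ\le\frac1M\ } \tag{19}$$

and

$$\frac{\alpha^\circ}{1+\alpha^\circ}\ge\frac12-\sqrt{\frac{\ln M}6}. \tag{20}$$

In particular, $\alpha^\circ=1$ whenever $M=1$.

*Proof.* The upper bound is Corollary 1 with $\mu=1$, $q=1$ and $\delta=M$.

Fix $\gamma>M$. Take $Q$ and $R$ from Lemma 3, scaled so that $R=1$. Set $X_0:=\{x:\|Q^{1/2}x\|_\infty\le1\}$, and consider (4) with $F=A$, $g=b$ and $Z=X_0\times[-1,1]$.

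Starting from $x_0=0$, write $y_t=Kx_t+\zeta_t$ for $t<k$. The map from $\zeta$ to $y$ is triangular with unit diagonal, so it preserves volume. Define the injective linear map

$$L\zeta:=(Q^{1/2}x_t,\ y_t)_{t=0}^{k-1}\in\mathbb R^{(n+1)k}.$$

By (18), each column of $L$ has squared Euclidean norm at most $1+b^\top Pb<\gamma^2$. Vaaler's theorem and Hadamard's determinant inequality give

$$|\mathcal Y_k(0)|=|\{\zeta:\|L\zeta\|_\infty\le1\}|\ge\frac{2^k}{\sqrt{\det L^\top L}}\ge\left(\frac2\gamma\right)^k .$$

Thus $\nu\ge2/\gamma$. By Proposition 2 with $\ell=2$, the length $2\beta$ is sustainable, where

$$\beta:=\max\left\{\frac1{e\gamma},\ \frac12-\sqrt{\frac{\ln\gamma}6}\right\}\in\left(0,\tfrac12\right).$$

Put $\alpha=\beta/(1-\beta)$, and multiply all states and inputs by $1+\alpha=1/(1-\beta)$. The length $2\alpha$ is then sustainable for the constraint set $(1+\alpha)X_0\times(U\oplus\alpha U)$. As in the proof of Theorem 2, $\alpha\bar W$ is tolerable with $X=(1+\alpha)X_0$.

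Hence $\alpha^\circ/(1+\alpha^\circ)\ge\beta$. Letting $\gamma\downarrow M$ proves both lower bounds. ∎

**Remark 3.** In [3], the attacker receives a share of a fixed input range and the defender receives the rest. That share is $\alpha/(1+\alpha)$ in our notation. Under the hypotheses of Theorem 3, its critical value for large $X$ lies between $1/(eM)$ and $1/(1+M)$.

### C. Several inputs

For ellipsoidal sets, the effect of a prescribed state constraint can also be expressed algebraically.

**Theorem 4.** Let $X=\{x:x^\top Qx\le1\}$ and $U=\{u:u^\top Ru\le1\}$, with $Q,R\succ0$. Let $\bar W=BE\,\mathbb B^p$, where $E\in\mathbb R^{m\times p}$ has rank $p$ and is normalized by $\lambda_{\max}(E^\top RE)=1$. With $P$ from (16), put

$$S:=E^\top(R+B^\top PB)E,\qquad c:=\tfrac{3\sqrt3}{2}\,e<7.1 .$$

Then

$$\frac1{c\sqrt{\operatorname{tr}S}}\le\min\{1,\alpha_\infty^*\}\le\sqrt{\frac3{\lambda_{\max}(S)}}. \tag{21}$$

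The two bounds differ by a factor less than $12.3\sqrt p$.

The proof is in Appendix D. The truncation at 1 restricts the comparison to attacks that fit inside $U$. The upper bound is a standard quadratic argument, in the spirit of [15]; the contribution is the lower bound. Section VI-C shows that the order $\sqrt p$ is necessary for any estimate based on $S$.

We can now assess Corollary 1 within the setting of [4], where $\bar W$ has an interior.

**Theorem 5.** Fix $(A,B)$ satisfying Assumption 2. Let $\alpha^\dagger$ be the supremum of $\alpha_\infty^*$ over all PC-sets $X$, $U$, $\bar W$ with $U=-U$ and $\bar W\supseteq BU$. Then

$$\frac1{c\sqrt m\,\varrho}\le\alpha^\dagger\le\frac1\varrho .$$

If $m=1$, then also $\alpha^\dagger\ge1/(e\varrho-1)$.

*Proof.* Condition (9) holds with $\mu=1$ for every $\Pi$, so Corollary 1 gives the upper bound.

For $\gamma>\varrho$, take $Q,R$ from Lemma 3 and apply Theorem 4 with $E=R^{-1/2}$. Then $E\mathbb B^m=U$ and $\operatorname{tr}S<m\gamma^2$, so $\alpha BU$ is tolerable for $\alpha=1/(c\sqrt m\,\gamma)$. By Lemma 1, $(1-s)\alpha\bar W_s$ is tolerable for the PC-set

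$$\bar W_s:=BU\oplus\frac{s\varepsilon}{(1-s)\alpha}\mathbb B^n,\qquad 0<s<1.$$

Let $s\to0$ and then $\gamma\downarrow\varrho$. For $m=1$, apply the same enlargement to the tolerable sets of Theorem 3. ∎

Thus, for every such pair $(A,B)$, an upper bound valid for all these sets can improve on $1/\varrho$ by at most the factor $c\sqrt m$, and by at most $e$ if there is one input.

## VI. Illustrative examples

### A. Several unstable modes sharing one input

Let $A$ be diagonal with distinct eigenvalues in $[2,3]$. Take $b=(1,\dots,1)^\top$, $U=[-1,1]$ and $X=\bar W=[-1,1]^n$. Each bound from [4, Theorem 1] has the form $(1+s_{k-1})/s_k$, and so exceeds $1/3$ at every horizon. Theorem 1 with $\Pi=I$, $\mu=1$ and $\theta=1/M$ gives

$$\alpha_k^*\le\frac1M+\frac1k,\qquad \alpha_\infty^*\le\frac1M\le2^{-n}.$$

Complex pairs are covered in the same way. Take

$$A=\begin{bmatrix}0&2\\-2&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\end{bmatrix},\quad U=[-1,1],\quad X=\bar W=\mathbb B^2 .$$

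Corollary 1 gives $\alpha_\infty^*\le1/4$.

**Remark 4.** The last example also shows that the complex-eigenvalue bound [4, Theorem 7] does not hold as stated. Its hypotheses are met with the identity as modal matrix. Its test directions include $\pm(0,1)^\top$, where $h_{-BU}$ vanishes, so it asserts that $C_\infty^\alpha=\emptyset$ for every $\alpha>0$. This contradicts Lemma 1. The derivation evaluates the summands of a single support function in different directions.

### B. The constants in Theorem 3

Fix any $M\ge1$, and let $|u_t|\le1$ and $|\omega_t|\le\alpha$. For $x_{t+1}=Mx_t+u_t+\omega_t$, the law $u_t=-Mx_t$ tolerates $\alpha=1/M$. The upper bound in (19) is therefore attained.

Next consider the second-order system

$$z_{t+1}=-(M-1)z_t-Mz_{t-1}+u_t+\omega_t .$$

The polynomial $s^2+(M-1)s+M$ has no root with $|s|<1$, so the Mahler measure is $M$. We show that $\alpha^\circ=1/(2M-1)$. Deadbeat control achieves this value.

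Conversely, fix a law satisfying (3) and an initial state in $C$. The quantity $v_t:=z_{t+1}-\omega_t$ is determined before $\omega_t$ is chosen. Let $\bar v<\infty$ be the supremum of $|v_t|$ over all times and disturbance sequences. Given $\eta>0$, choose a history with $|v_t|>\bar v-\eta$. Suppose that $v_t\ge0$; the other sign is treated in the same way. Continuing with $\omega_t=\omega_{t+1}=\alpha$ gives

$$1\ge u_{t+2}=v_{t+2}+(M-1)(v_{t+1}+\alpha)+M(v_t+\alpha)\ge(2M-1)\alpha-M\eta .$$

Letting $\eta\to0$ proves the claim. Hence $e$ in (19) cannot be replaced by a number below 2, for any value of $M$.

### C. Dependence on the number of attacked inputs

Let $R=E=I_m$. For $A=0$ and $B=Q=I_m$, we have $S=2I$ and $\alpha_\infty^*=1$.

Now let input $j$ feed a separate shift register of length $j$, for $j=1,\dots,m$. Choose $Q$ diagonal, with positive weights that sum to 1 along each register and are at least $1/2$ on its last cell. The diagonal matrix of tail sums of these weights satisfies $P=Q+A^\top PA$ and $B^\top PA=0$. It therefore solves (17), and again $S=2I$.

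By attacking input $j$ at time $m-j$, the attacker makes all the last cells at least $\alpha$ in magnitude at time $m$. Hence $\alpha_\infty^*\le\sqrt{2/m}$. Two systems with the same $S$ can thus have critical factors differing by a factor of at least $\sqrt{m/2}$.

## VII. Conclusions and future work

The eigenvector bound of [4] is implied by the one-dimensional case of a determinant bound, which can be exponentially smaller. For input attacks, we obtained converses with constants independent of the system order. In the single-input setting of Theorem 3, the critical amplitude is the reciprocal of the Mahler measure up to the factor $e$.

Three questions remain. The constant $e$ is optimal in Theorem 2, but its best value in (19) is only shown to lie in $[2,e]$. We have no comparable converse for an arbitrary prescribed $\bar W$ outside the range of $B$. Finally, the proofs establish the existence of robust policies, which are nonlinear in general, and it would be useful to compute them efficiently.

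## Appendix

### A. Proof of Lemma 1

1) A set $C$ satisfying (3) for $W=\alpha\bar W$ lies in every $C_k^\alpha$, by induction. Conversely, let $x\in C_\infty^\alpha$. The sets $\{u\in U:Ax+Bu+\alpha\bar W\subseteq C_k^\alpha\}$ are non-empty, compact and nested, so they have a common point. Thus $C_\infty^\alpha$ satisfies (3).

2) The claim for subsets is immediate. For a convex combination of disturbance sets, take the same combination of the invariant sets and of the inputs. For a convergent sequence of disturbance sets, pass to a subsequence along which the invariant sets converge. Compactness of $U$ preserves (3) in the limit.

3) Choose $K_0$ so that $A_0=A+BK_0$ is nilpotent, and set $C=\bigoplus_{j=0}^{n-1}A_0^j(\varepsilon\mathbb B^n)$. Then $A_0C\oplus\varepsilon\mathbb B^n=C$. For small $\varepsilon$, we also have $C\subseteq X$ and $K_0C\subseteq U$. ∎

### B. Proof of Proposition 2

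If $a$ is sustainable with the set $C$, induction in (6) gives $[0,a]^k\subseteq\mathcal A_k(x)$ for all $x\in C$. Proposition 1 then gives $a\le\nu$.

Suppose that $\nu>0$. Admissible sequences of every length exist, and $(x,0)\in\Gamma_k$ whenever $\mathcal Y_k(x)\neq\emptyset$. We may therefore define

$$\sigma_k:=\max_{(x,\mathbf a)\in\Gamma_k}\frac1k\sum_{t=0}^{k-1}a_t,\qquad \sigma:=\limsup_{k\to\infty}\sigma_k .$$

These numbers are bounded because $Z$ is compact.

*Step 1: the size of $\sigma$.* Each $\mathcal A_k(x)$ lies in the simplex $\{\mathbf a\ge0:\sum_ta_t\le k\sigma_k\}$. By Proposition 1,

$$|\mathcal Y_k(x)|\le\frac{(k\sigma_k)^k}{k!}\le(e\sigma_k)^k ,$$

which proves (7).

Under the additional hypothesis, $\mathcal A_k(x)\subseteq[0,\ell]^k$. For every $s>0$,

$$|\mathcal Y_k(x)|\le\int_{[0,\ell]^k}e^{s(k\sigma_k-\sum_ta_t)/\ell}\,d\mathbf a=\left(\ell\,e^{s(\sigma_k/\ell-1/2)}\,\frac{\sinh(s/2)}{s/2}\right)^k .$$

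Put $d=1/2-\sigma/\ell$. Since $\sinh z/z\le e^{z^2/6}$, we obtain $\nu\le\ell e^{-sd+s^2/24}$. If $d>0$, the choice $s=12d$ gives $6d^2\le\ln(\ell/\nu)$, which is (8). If $d\le0$, (8) is immediate.

*Step 2: averaging over time.* Fix $k$ and a profile $\mathbf a$ attaining $\sigma_k$. Define

$$T_t:=\{x:(a_t,\dots,a_{k-1})\in\mathcal A_{k-t}(x)\}\quad(0\le t<k),$$

and $T_k:=\{Fx+gy:(x,y)\in Z\}$. These sets are compact and convex, and they lie in a ball about the origin whose radius $\kappa$ is independent of $k$. By (6), every $x\in T_t$ with $t<k$ admits a $y$ such that

$$(x,y')\in Z,\quad Fx+gy'\in T_{t+1}\qquad\text{for }y'\in\{y,\ y+a_t\}. \tag{22}$$

Since $T_0\ne\emptyset$, all the $T_t$ are non-empty.

Let $\bar T_k:=\frac1k\bigoplus_{t=0}^{k-1}T_t$. Write a point $x\in\bar T_k$ as an average of points of $T_0,\dots,T_{k-1}$, and let $y$ be the average of the corresponding inputs in (22). Convexity of $Z$ and linearity give

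$$(x,y')\in Z,\quad Fx+gy'\in\frac1k\bigoplus_{t=1}^kT_t\subseteq\bar T_k\oplus\frac{2\kappa}k\mathbb B^n\qquad\text{for }y'\in\{y,\ y+\sigma_k\}. \tag{23}$$

The inclusion follows by exchanging a point of $T_k$ for a point of $T_0$.

*Step 3: the limit.* Choose a subsequence along which $\sigma_k\to\sigma$ and $\bar T_k$ converges to a non-empty compact convex set $C$. Any $x\in C$ is a limit of points of $\bar T_k$. Their inputs in (23) are bounded, so along a further subsequence they converge to some $y$.

It follows that $(x,y')\in Z$ and $Fx+gy'\in C$ for $y'\in\{y,y+\sigma\}$. By convexity, the same holds on all of $[y,y+\sigma]$. Hence $\sigma$ is sustainable. ∎

### C. Proof of Lemma 3

Note that $\gamma>\varrho\ge1$. We first show that there are symmetric matrices $G,H$ with

$$G+BHB^\top-AGA^\top\succ0,\qquad(\gamma^2-1)G-BHB^\top\succ0,\qquad H\succ0. \tag{24}$$

As $G$ and $H$ vary, the triples of left-hand sides form a linear subspace. If it misses the open cone of positive definite triples, separation gives $N,N_1,N_2\succeq0$, not all zero, such that $(N,N_1,N_2)$ is orthogonal to the subspace. This means

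$$A^\top NA=N+(\gamma^2-1)N_1,\qquad B^\top N_1B=B^\top NB+N_2 .$$

If $N=0$, then $N_1$ and $N_2$ vanish too. So $N\neq0$, and

$$A^\top NA\succeq N,\qquad B^\top A^\top NAB\succeq\gamma^2B^\top NB. \tag{25}$$

The first inequality gives $\operatorname{im}N\subseteq\operatorname{im}(A^\top NA)\subseteq A^\top\operatorname{im}N$. Comparing dimensions shows that these subspaces are equal. Writing $N=\Pi^\top\Pi$ with $\Pi$ of full row rank, we conclude that $\Pi$ is a modal projection.

By (25), $\|\Lambda z\|_2\ge\|z\|_2$ for all $z\in\mathbb R^r$, and $\|\Lambda z\|_2\ge\gamma\|z\|_2$ on the $q$-dimensional space $\operatorname{im}\Pi B$. Every singular value of $\Lambda$ is therefore at least 1, and $q$ of them are at least $\gamma$. Thus $\delta\ge\gamma^q$, contradicting $\gamma>\varrho$.

Hence (24) has a solution, and its second inequality forces $G\succ0$. Set

$$P=G^{-1},\qquad R=H^{-1},\qquad Q=P-A^\top(G+BHB^\top)^{-1}A .$$

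Then (16) holds. The first inequality in (24) says that $(G+BHB^\top)^{-1/2}AG^{1/2}$ has spectral norm less than 1, which is equivalent to $Q\succ0$. The second says that $\|G^{-1/2}BH^{1/2}\|^2<\gamma^2-1$, which is equivalent to $B^\top PB\prec(\gamma^2-1)R$. ∎

### D. Proof of Theorem 4

*Upper bound.* Suppose that $\alpha\le1$ and that $C$ satisfies (3) for $\alpha\bar W$. Let $x$ maximize $x^\top Px$ over $C$, let $u$ be its input in (3), and put $z=Ax+Bu$. For a unit vector $\omega\in\mathbb R^p$, both points $z\pm\alpha BE\omega$ lie in $C$. Averaging the quadratic form over them gives

$$x^\top Px\ge z^\top Pz+\alpha^2\omega^\top E^\top B^\top PBE\omega .$$

By (17) and the constraints, $x^\top Px\le2+z^\top Pz$. Since also $\alpha^2\omega^\top E^\top RE\omega\le1$, we obtain $\alpha^2\omega^\top S\omega\le3$. Maximizing over $\omega$ proves the bound.

*Lower bound in one direction.* Fix $\omega\in\mathbb R^p\setminus\{0\}$ and put $J(\omega):=\omega^\top S\omega$. Consider (4) with $F=A+BK$, $g=BE\omega$ and $Z=\{(x,y):f(x,y)\le1\}$, where

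$$f(x,y):=x^\top Qx+(Kx+E\omega y)^\top R(Kx+E\omega y).$$

The form $f$ is positive definite, so $Z$ is compact and convex.

Let $x_0=0$, and let $y_0,\dots,y_{k-1}$ be independent centred Gaussian variables of variance $\tau^2=1/(3J(\omega))$. By superposition and (18),

$$\mathbb E f(x_t,y_t)\le\tau^2J(\omega)=\tfrac13\qquad(0\le t<k).$$

By Markov's inequality, each event $\{f(x_t,y_t)\le1\}$ has probability at least $2/3$. These events are closed, convex and symmetric subsets of $\mathbb R^k$. The Gaussian correlation inequality shows that their intersection $\mathcal Y_k(0)$ has probability at least $(2/3)^k$. The Gaussian density is at most $(2\pi\tau^2)^{-k/2}$, so

$$\nu\ge\frac23\sqrt{\frac{2\pi}{3J(\omega)}} .$$

By Proposition 2, $\nu/e$ is sustainable with some set $C$. For $x\in C$, let $\bar y$ be the midpoint of the corresponding interval, and apply $u=Kx+E\omega\bar y$. Since $f(x,\bar y)\le1$, we have $x\in X$ and $u\in U$. Moreover, $Ax+Bu+sBE\omega\in C$ whenever $|s|\le\nu/(2e)$. Hence $BE\,\Sigma_\omega$ is tolerable, where

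$$\Sigma_\omega:=\frac{\sqrt{\pi/2}}{c\sqrt{J(\omega)}}\,[-\omega,\omega].$$

*Combining the directions.* Let $\omega$ be a standard Gaussian vector. Form the Minkowski average of the uniformly bounded segments $\Sigma_\omega$, using the probability density $\sqrt{J(\omega)}/\mathbb E\sqrt{J(\omega)}$ relative to the Gaussian law. This average is a Hausdorff limit of finite convex combinations, so its image under $BE$ is tolerable by Lemma 1. Its support function at $z\in\mathbb R^p$ is

$$\frac{\sqrt{\pi/2}\ \mathbb E|z^\top\omega|}{c\,\mathbb E\sqrt{J(\omega)}}=\frac{\|z\|_2}{c\,\mathbb E\sqrt{J(\omega)}}\ge\frac{\|z\|_2}{c\sqrt{\operatorname{tr}S}} .$$

The average therefore contains the ball of radius $1/(c\sqrt{\operatorname{tr}S})$. This radius is less than 1 because $\operatorname{tr}S\ge1$, which proves the lower bound in (21).

Finally, $\operatorname{tr}S\le p\,\lambda_{\max}(S)$, so the ratio of the two bounds is at most $c\sqrt{3p}=\frac92e\sqrt p<12.3\sqrt p$. ∎

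## References

[1] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, no. 5, pp. 604–613, 1972.

[2] M. Schulze Darup, R. M. Schaich and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," *Int. J. Robust Nonlinear Control*, vol. 27, no. 16, pp. 3236–3258, 2017.

[3] P. A. Trodden, J. M. Maestre and H. Ishii, "Actuation attacks on constrained linear systems: a set-theoretic analysis," arXiv:1911.06736.

[4] P. Trodden, J. M. Maestre and H. Ishii, "On the limits of robust control under adversarial disturbances—extended version," arXiv:2507.03630, 2025.

[5] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: an overview," *Proc. IEEE*, vol. 95, no. 1, pp. 108–137, 2007.

[6] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

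[7] S. Fang and Q. Zhu, "Information-theoretic performance limitations of feedback control: underlying entropic laws and generic $\mathcal L_p$ bounds," arXiv:1912.05541.

[8] M. A. Dahleh and J. B. Pearson, "$\ell^1$-optimal feedback controllers for MIMO discrete-time systems," *IEEE Trans. Autom. Control*, vol. 32, no. 4, pp. 314–322, 1987.

[9] O. Szehr and R. Zarouf, "A constructive approach to Schäffer's conjecture," arXiv:1705.10704.

[10] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 1993.

[11] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, no. 2, pp. 543–553, 1979.

[12] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, pp. 139–145, 2014.

[13] A. Freyer and E. Lucas, "Interpolating between volume and lattice point enumerator with successive minima," arXiv:2105.13090.

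[14] R. P. Anstee, L. Rónyai and A. Sali, "Shattering news," *Graphs Combin.*, vol. 18, pp. 59–73, 2002.

[15] T. H. Summers and P. J. Goulart, "Performance bounds for constrained linear min-max control," in *Proc. European Control Conf.*, 2013.
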